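\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\Hcal}{\mathcal H}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,d\mu}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Spectral Landmarks through Distances: \\ Short Proofs of the Sandwich Bound \\ and the Tight Sampling Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the two main estimates of Schreiber for the spectral alignment $F(Z)$, which measures how much of the leading $s$-dimensional eigenspace of a kernel is missed by its translates at $m$ landmarks. We prove both in full by treating $F$ as a sum of squared distances. (i) The Nystr\"om trace error is a nonnegative combination of the alignments at all ranks, with the spectral gaps as weights. Both sides of the \emph{sandwich bound} then come from summing one elementary double inequality. (ii) The \emph{tight sampling bound} follows by comparing each leading eigenfunction with one explicit combination of translates. This argument also extends the bound from $m=s$ to every $m\ge s$, where tight frames are the equality case. The only quoted result used in the proofs is Mercer's theorem.
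\end{abstract}

\tableofcontents

\section{Introduction}

The Nystr\"om method approximates a kernel by projecting onto the span of its translates at a few \emph{landmarks} $Z=\{z_1,\dots,z_m\}$. Landmarks are usually judged by the trace error, which is the integral of the squared power function $P_Z^2$. Schreiber~\cite{Schreiber} judges them by the \emph{spectral alignment} $F(Z)$, the total squared distance from the $s$ leading eigenfunctions to that span.

Two estimates carry the general theory of \cite{Schreiber}. The sandwich bound \cite[Thm.~2]{Schreiber} encloses the trace error between two affine functions of $F$. The tight sampling bound \cite[Thm.~7]{Schreiber} controls $F$ on a homogeneous space, for $m=s$, by the smallest singular value of the matrix of sampled eigenfunctions. Either may be regarded as the main theorem, so we prove both, without using any intermediate result of \cite{Schreiber}.

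We first treat the sandwich bound (Section~\ref{sec:alignment}). The original proof completes the eigenfunctions to a basis, derives a conservation law for the overlaps of that basis with the landmark space, and estimates a difference of two sums after splitting and shifting the tail. We let the target rank vary instead. The alignment $F_k$ at rank $k$ grows in steps between $0$ and $1$ and is at least $k-m$. Summing these facts against the gaps $\lambda_k-\lambda_{k+1}$ gives both sides of the bound together (Theorem~\ref{thm:sandwich}). All terms are nonnegative, and every constant arises by telescoping.

We then turn to tight sampling sets (Section~\ref{sec:even}). The original proof passes through a tangent form of $F$, obtained either from the theory of principal angles \cite{ZhuKnyazev} or from a closed form involving the inverse Gram matrix, and then expands the tail in aliasing coefficients. To bound a distance from above, however, it is enough to exhibit one point of the subspace. Doing so removes the tangent form, the closed form and the tail expansion. It also removes the restriction $m=s$ (Theorem~\ref{thm:tight}), supplying a bound for $m>s$ that has no counterpart in \cite{Schreiber}.

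\section{Background and Related work}

Wang and Zhang \cite{WangZhang} proposed choosing points so that the span of their translates approaches the leading eigenspace, with distance measured in the operator norm. Belhadji, Bardenet and Chainais \cite{BBC} used the angles between these subspaces to analyze kernel quadrature. The functional $F$ and the statements reproved here are taken from \cite{Schreiber}. We do not revisit the results of that paper on cubature characterizations, symmetric critical points, or aliasing on the circle.

The lower sandwich inequality refines Fan's maximum principle \cite{Fan}. For matrices and $m=s$ it appears in work of Kova\v{c}-Striko and Veseli\'c \cite{KSV} (see the account in \cite{Li}) and as the curvature lemma of Vu and Lei \cite[Lemma~4.2]{VuLei}. The shortest earlier route we know is the identity of Reiss and Wahl \cite[Lemma~2.6]{ReissWahl}, which shifts the eigenvalues by a constant and uses an exact balance of overlaps over a full orthonormal basis. At rank $m$ it also yields the lower inequality for $m>s$. Our saving over that route is modest: the shift and the exact balance are not needed, and the upper inequality comes from the same summation. The tool is summation by parts, a standard device in majorization theory \cite{MOA}.

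The trial vectors of Section~\ref{sec:tight} are borrowed from column subset selection, where Boutsidis, Drineas and Magdon-Ismail \cite[Lemma~3.1]{BDM} use them to bound a reconstruction error. Drineas, Ipsen, Kontopoulou and Magdon-Ismail \cite[Thm.~2.1]{DIKM} apply the same least-squares idea to subspace angles, with the tail singular values replaced by the largest of them. For $m=s$ the trial coefficients are rescaled Ermakov--Zolotukhin quadrature weights, studied with kernels by Belhadji \cite{Belhadji}. We claim neither device as new. Our contribution is to show that they can replace the intermediate theory behind the two bounds.

\subsection{Setting and conventions}\label{sec:setting}

We keep the hypotheses of \cite{Schreiber}. The kernel $K$ is continuous, symmetric and strictly positive definite on a compact metric space $\Omega$, which carries a finite Borel measure $\mu$. Unmarked norms, inner products and distances refer to the reproducing kernel Hilbert space $\Hcal$, in which $K_x=K(\cdot,x)$ represents evaluation at $x$.

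List the positive eigenvalues of the integral operator $T_K$ on $L^2(\mu)$ as $\lambda_1\ge\lambda_2\ge\cdots$. Choose $L^2(\mu)$-orthonormal eigenfunctions, defined everywhere by $\varphi_i=\lambda_i^{-1}T_K\varphi_i$, and put $\psi_i=\sqrt{\lambda_i}\,\varphi_i$. Sums over eigenfunctions or ranks run over this list only. If the list is finite, later eigenvalues are read as $0$. We assume $\lambda_s>0$ and write $\tau_k=\sum_{i>k}\lambda_i$.

Mercer's theorem (see \cite{SteinwartScovel}) states that the $\psi_i$ are orthonormal in $\Hcal$ and that $K(x,x)=\sum_i\psi_i(x)^2$ on $\operatorname{supp}\mu$. In particular $\sum_i\lambda_i<\infty$. Since $\langle K_x,\psi_i\rangle=\psi_i(x)$, Bessel's inequality is an equality for these $K_x$, so
\begin{equation}\label{eq:mercer}
K_x=\sum_i\psi_i(x)\,\psi_i\quad\text{in }\Hcal,\qquad x\in\operatorname{supp}\mu .
\end{equation}

The landmarks are $m\ge s$ distinct points, which is the same as asking that their Gram matrix $K_{ZZ}$ be invertible. Let $\Pi_Z$ and $Q_k$ be the orthogonal projectors onto
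\[
U_Z=\Span\{K_{z_1},\dots,K_{z_m}\}\qquad\text{and}\qquad V_k=\Span\{\psi_1,\dots,\psi_k\}.
\]
The power function and the spectral alignment are
\[
P_Z(x)=\dist(K_x,U_Z),\qquad F(Z)=s-\tr(\Pi_ZQ_s).
\]

\section{The Alignment at Every Rank}\label{sec:alignment}

Keeping the landmarks fixed, define the alignment at rank $k$ by
\begin{equation}\label{eq:Fk}
F_k:=k-\tr(\Pi_ZQ_k)=\sum_{i\le k}\big(1-\|\Pi_Z\psi_i\|^2\big)=\sum_{i\le k}\dist(\psi_i,U_Z)^2 ,
\end{equation}
so that $F(Z)=F_s$.

\subsection{The trace error as a sum over spectral gaps}

The following identity, which for $U=U_Z$ also appears in \cite{Schreiber}, serves both theorems.

\begin{lemma}[Mean squared distance]\label{lem:mean}
For every closed subspace $U\subseteq\Hcal$,
\[
\int\dist(K_x,U)^2\dd(x)=\sum_i\lambda_i\dist(\psi_i,U)^2 .
\]
\end{lemma}
\begin{proof}
Let $P$ project orthogonally onto $U^\perp$. Because $\int\psi_i\psi_l\dd=\lambda_i\delta_{il}$, the squared norm of $PQ_nK_x=\sum_{i\le n}\psi_i(x)P\psi_i$ has integral $\sum_{i\le n}\lambda_i\|P\psi_i\|^2$. This squared norm is at most $K(x,x)$, so \eqref{eq:mercer} and dominated convergence finish the proof.
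\end{proof}

The gaps $\gamma_k:=\lambda_k-\lambda_{k+1}\ge0$ satisfy $\sum_{k\ge i}\gamma_k=\lambda_i$. Exchanging the order of summation therefore gives
\begin{equation}\label{eq:abel}
\sum_k\gamma_k\,(b_1+\dots+b_k)=\sum_i\lambda_ib_i\qquad\text{whenever all }b_i\ge0 .
\end{equation}
Taking $b_i=\dist(\psi_i,U_Z)^2$ and using Lemma~\ref{lem:mean}, and then taking $b_i=\mathbf 1_{\{i>r\}}$, we obtain
\begin{equation}\label{eq:sums}
\sum_k\gamma_kF_k=\int P_Z^2\dd,\qquad\qquad \sum_k\gamma_k\,(k-r)_+=\tau_r ,
\end{equation}
where $a_+=\max\{a,0\}$.

\subsection{The Sandwich Bound}

\begin{theorem}[Sandwich bound; {\cite[Thm.~2]{Schreiber}}]\label{thm:sandwich}
Any $m\ge s$ distinct landmarks satisfy
\[
\boxed{(\lambda_s-\lambda_{m+1})\,F(Z)-\sum_{s<i\le m}\lambda_i\ \le\ \int P_Z^2\dd-\tau_s\ \le\ \lambda_1F(Z).}
\]
The left side is at least $(\lambda_s-\lambda_{s+1})F(Z)-(m-s)\lambda_{s+1}$, with equality when $m=s$.
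\end{theorem}
\begin{proof}
By \eqref{eq:Fk}, the sequence $F_k$ is nonnegative and its increments lie in $[0,1]$. Also $F_k\ge k-m$, since $\tr(\Pi_ZQ_k)\le\tr\Pi_Z=m$. Hence, for every $k$,
\[
(k-m)_++F_s\,\mathbf 1_{\{s\le k\le m\}}\ \le\ F_k\ \le\ (k-s)_++F_s ,
\]
where at most one term on the left is nonzero. Multiply by $\gamma_k$ and sum over $k$. By \eqref{eq:sums},
\[
\tau_m+(\lambda_s-\lambda_{m+1})F_s\ \le\ \int P_Z^2\dd\ \le\ \tau_s+\lambda_1F_s .
\]
Subtracting $\tau_s$ gives the boxed inequalities. The last assertion holds because $\lambda_i\le\lambda_{s+1}$ for $i>s$.
\end{proof}

The proof explains the constant $\lambda_s-\lambda_{m+1}$. It is the total weight of the ranks $s\le k\le m$, at which an $m$-dimensional space could contain $V_k$, while $U_Z$ misses it by at least $F(Z)$.

\section{Tight Landmarks on Homogeneous Spaces}\label{sec:even}

The argument has two steps. Symmetry fixes the traces of two finite matrices, and a trial vector then bounds each of the $s$ distances in $F(Z)$.

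\subsection{The Homogeneous Setting}

Following \cite{Schreiber}, a \emph{homogeneous setting} is one in which $\mu$ is a probability measure and a group $G$ of homeomorphisms acts transitively on $\Omega$, preserving $\mu$ and satisfying $K(gx,gy)=K(x,y)$. There $\Omega$ need only be compact Hausdorff. Section~\ref{sec:setting} still applies, because the continuous injection $x\mapsto K_x$ makes such a space metrizable. The space $V_s$ is \emph{$G$-invariant} if every map $\pi_g:f\mapsto f\circ g^{-1}$ carries it onto itself. Transitivity gives $\mu$ full support, so this means the same thing pointwise as in $L^2(\mu)$.

\begin{lemma}[Constant diagonal; cf.\ \cite{Gine} and {\cite[Lemma~4]{Schreiber}}]\label{lem:diag}
If the setting is homogeneous and $V_s$ is $G$-invariant, then every $x\in\Omega$ satisfies
\[
\dist(K_x,V_s)^2=\tau_s,\qquad\qquad\sum_{i\le s}\varphi_i(x)^2=s .
\]
\end{lemma}
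\begin{proof}
The map $\pi_g$ sends $K_x$ to $K_{gx}$, so it is an isometry of $\Hcal$ as well as of $L^2(\mu)$. As it preserves $V_s$, both $\dist(K_x,V_s)^2$ and
\[
\sum_{i\le s}\varphi_i(x)^2=\max\{f(x)^2:\ f\in V_s,\ \|f\|_{L^2(\mu)}\le1\}
\]
are unchanged when $x$ is replaced by $gx$. By transitivity each is constant and equals its integral. The first integral is $\tau_s$ by Lemma~\ref{lem:mean}, and the second is $s$.
\end{proof}

\subsection{Tight Sampling Sets}\label{sec:tight}

Let $\Phi=[\varphi_i(z_j)]_{j,i}\in\R^{m\times s}$ be the sampling matrix, and let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_s)$. Projection onto $V_s$ splits each translate as
\begin{equation}\label{eq:split}
K_{z_j}=\sum_{l\le s}(\Phi\Lambda^{1/2})_{jl}\,\psi_l+t_j,\qquad t_j:=(I-Q_s)K_{z_j}.
\end{equation}
The Gram matrix of the $t_j$ has entries $K(z_j,z_l)-\sum_{i\le s}\psi_i(z_j)\psi_i(z_l)$, so it is the tail matrix $T^{(s)}_{ZZ}$ of \cite{Schreiber}. When $\Phi$ has rank $s$, let $\Phi^+=(\Phi^\top\Phi)^{-1}\Phi^\top$ be its pseudoinverse and set
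\[
B:=\Lambda^{-1/2}\Phi^+,\qquad R_Z:=B\,T^{(s)}_{ZZ}B^\top .
\]
For $m=s$ we have $\Phi^+=\Phi^{-1}$, and $R_Z$ is the matrix of the same name in \cite{Schreiber}.

\begin{theorem}[Tight sampling bound; {\cite[Thm.~7]{Schreiber}} for $m=s$]\label{thm:tight}
Let the setting be homogeneous, with $V_s$ $G$-invariant. Any $m\ge s$ distinct landmarks satisfy $\sigma_{\min}(\Phi)^2\le m$ and, if $\Phi$ has rank $s$,
\[
\boxed{F(Z)\ \le\ \tr R_Z\ \le\ \frac{m\,\tau_s}{\lambda_s\,\sigma_{\min}(\Phi)^2}.}
\]
The right side, read as $+\infty$ when the rank is smaller, is at least $\tau_s/\lambda_s$. It equals $\tau_s/\lambda_s$ exactly when $Z$ is \emph{tight}, that is, when $\Phi^\top\Phi=mI$.
\end{theorem}
\begin{proof}
Suppose $\Phi$ has rank $s$. Since $B\Phi\Lambda^{1/2}=I$, applying $B$ to \eqref{eq:split} gives
\[
\psi_i+\sum_jB_{ij}t_j=\sum_jB_{ij}K_{z_j}\in U_Z,\qquad i\le s .
\]
Therefore
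\[
F(Z)=\sum_{i\le s}\dist(\psi_i,U_Z)^2\ \le\ \sum_{i\le s}\Big\|\sum_jB_{ij}t_j\Big\|^2=\tr R_Z\ \le\ \|B\|_2^2\,\tr T^{(s)}_{ZZ}.
\]
Here $\|B\|_2^2\le\lambda_s^{-1}\sigma_{\min}(\Phi)^{-2}$, and $\tr T^{(s)}_{ZZ}=m\tau_s$ by Lemma~\ref{lem:diag}. This proves the boxed inequalities.

Whatever the rank, Lemma~\ref{lem:diag} also gives $\tr(\Phi^\top\Phi)=ms$, so the $s$ eigenvalues of $\Phi^\top\Phi$ have mean $m$. Thus $\sigma_{\min}(\Phi)^2\le m$, with equality exactly when $\Phi^\top\Phi=mI$. This settles the remaining claims if $\tau_s>0$. If $\tau_s=0$, the linearly independent translates $K_x$ all lie in $V_s$, so $\Omega$ has at most $s$ points. Then $Z=\Omega$ and $\mu$ is uniform, so $Z$ is tight and the bound equals $0=\tau_s/\lambda_s$.
\end{proof}

Tightness says that the rows of $\Phi$ form a tight frame. As in \cite{Schreiber}, the theorem shows that tight sets, when they exist, minimize the upper bound. It makes no claim that they minimize $F$.

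\begin{remark}[The role of cubature]
Read entry by entry, $\Phi^\top\Phi=mI$ says that averaging over $Z$ integrates each product $\varphi_i\varphi_l$ with $i,l\le s$ exactly. The function
\[
w(x):=\dist(Q_sK_x,U_Z)^2=\Big\|\sum_{i\le s}\psi_i(x)\,(I-\Pi_Z)\psi_i\Big\|^2
\]
is a combination of these products, and $w(z_j)\le\|t_j\|^2=\tau_s$ because $K_{z_j}\in U_Z$. For a tight set, the bound on $F$ thus needs no matrix inverse:
\[
\lambda_sF(Z)\ \le\ \sum_{i\le s}\lambda_i\dist(\psi_i,U_Z)^2=\int w\dd=\frac1m\sum_jw(z_j)\ \le\ \tau_s .
\]
\end{remark}

\end{document}
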